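# Shared Contexts Make Fine-Grained Causal Dynamics Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-grained causal dynamics model uses a different causal graph in each context. Existing guarantees describe the maximizers of a population score but give no efficient way to find them. Exhaustive search takes time $d^{\Theta(L)}$ when a context and its local parents involve $L$ of the $d$ variables. We show that this cost can be avoided for generic transition probabilities. The mechanisms are arbitrary decision trees with slightly perturbed leaf values. The data come from an unknown, possibly strongly correlated distribution that satisfies a positivity condition. Our algorithm exactly recovers the leaves of every tree, and with them the local causal graphs. It runs in polynomial time when each context is shared by $L^{\Omega(1)}$ next-state variables and leaves a bounded number of local parents. With no sharing at all, the exponent falls from $L$ to $O(\log^2L)$. The learned model is accurate at every state and is unaffected by arbitrary corruption of locally irrelevant variables. The method is a recursive beam search with noise added to its regression targets. The noise prevents earlier choices from cancelling the signal needed by later ones.

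## 1 Introduction

In many control problems, the variables that matter change with the situation. The level of a tank depends on the pressure in whichever pipe the valves currently connect to it. Over all valve settings it may depend on hundreds of variables, but in any one state it depends on a few. A model that knows this can ignore a faulty sensor on a disconnected pipe.

Hwang et al. (2024) made this into a learning principle. They quantize the state-action space, attach a local causal graph to each cell, and maximize a penalized likelihood. Under their assumptions, an exact maximizer of the population score identifies the contexts and their graphs. They note that optimizing over quantizations is intractable in general, and they train a neural surrogate instead. They also ask for a structure that can handle many contexts efficiently. The central question is therefore still open: *can contexts and their graphs be found with feasible amounts of data and computation?*

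In the worst case the answer appears to be no, since the problem contains the learning of juntas. The known hard instances, however, rely on exact cancellations, which causal discovery usually dismisses as non-generic. One may hope that generic mechanisms can be found one variable at a time.

Correlated data create two obstacles. First, anything correlated with a true context also looks relevant, so the number of candidates multiplies at each step. A joint regression on all candidates removes this redundancy, but it causes the second obstacle. The regressors have been selected using the very parameters that were assumed generic, so we can no longer conclude that the true coefficient is far from zero.

We overcome both obstacles. Our contributions are as follows.

- We give an algorithm that exactly recovers generic tree-structured dynamics from correlated observational data (Theorem 1). It is not told the contexts or which variables share them. The number of joint contexts may be exponential.
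- We show that sharing a context among several variables, as a quantized model does, gives a polynomial running time. Without sharing, the running time is almost polynomial.
- We derive robustness guarantees that hold at every state. For binary variables we also compute a quantization whose score essentially matches that of the true contexts (Corollaries 1 and 2).

For trees of depth $L=O(\log d)$, constant positivity and inverse-polynomial perturbations, the running times are:

| Setting | Time |
|---|---|
| Exhaustive search | $d^{\Theta(\log d)}$ |
| Contexts shared by $L^{\Omega(1)}$ variables, boundedly many local parents | $d^{O(1)}$ |
| Contexts shared by $L^{\Omega(1)}$ variables, $s$ local parents | $d^{O(1+\log^2 s)}$ |
| A separate, arbitrary tree for each variable | $d^{O((\log\log d)^2)}$ |

## 2 Preliminaries

### 2.1 Background

**Factored transitions.** The state and action variables are $X=(X_1,\dots,X_d)\in\mathcal X=\prod_i\Sigma_i$, where each $\Sigma_i$ is finite and has at least two elements. The next state is $Y\in\{0,1\}^N$, and $F_j(x)=\Pr(Y_j=1\mid X=x)$. The learner observes independent transitions $(X,Y)$ with $X\sim p$. The recovery proof uses only that $Y\in[0,1]^N$ and $\mathbb E[Y\mid X]=F(X)$. A categorical variable can therefore be represented by the indicators of all but one of its values.

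**Local causal graphs.** A *box* is a nonempty product $c=\prod_iB_i\subseteq\mathcal X$. Its *scope* is $\mathrm{sc}(c)=\{i:B_i\ne\Sigma_i\}$, and its *depth* is $|\mathrm{sc}(c)|$. The local parents $Pa(j;c)$ form the minimal set of variables that determines $F_j$ on $c$. On a box this set is unique. It consists of those $i$ for which $F_j$ takes different values at two points of $c$ that differ only in coordinate $i$. The local causal graph (LCG) $\mathcal G_c$ has an edge $i\to j$ for each $i\in Pa(j;c)$.

**Tree-structured mechanisms.** We use the standard tree representation of context-specific independence (Boutilier et al., 1996). The nodes of a tree are boxes. The root is $\mathcal X$, and each internal node is split into children by partitioning one of its sides. Variable $j$ has a tree $T_j$, and
$$F_j=\sum_{e\text{ leaf of }T_j}\theta_{j,e}\,\mathbf 1_e .$$

**Assumption 1 (Shared contexts).** Every leaf has depth at most $L$, where $1\le L\le d$. For each leaf $e$ of each tree there is a node $c$ on the path to $e$, called its *context*, such that:

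- $|\mathrm{sc}(e)|-|\mathrm{sc}(c)|\le s$, where $0\le s\le L$;
- every node on the path from the root to $c$ is a node of at least $m$ of the trees.

Suppose one tree of depth $L-s$ defines $K$ contexts, and each variable has at most $s$ local parents in each context. This is the quantized model of Hwang et al. (2024) with a tree as the quantizer, and it satisfies Assumption 1 with $m=N$. Different groups of variables may also use different context trees. Any family of depth-$L$ trees satisfies the assumption with $m=1$ and $s=0$.

**Assumption 2 (Positivity).** We have $p\ge\rho\,p_0$, where $p_0$ is a mixture of product distributions in which every value of every variable has probability at least $\alpha$.

The mixture is unknown and may have any number of components. For example, the assumption holds if the state results from one factored transition with probabilities at least $\alpha$, and the policy acts uniformly at random with probability $\rho$. Here $\alpha$ is taken small enough that $|\Sigma_i|\le1/\alpha$ for all $i$, which the assumption implies in any case. In particular, each tree has at most $\alpha^{-L}$ leaves.

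**Assumption 3 (Generic mechanisms).** The trees, the distribution $p$, and an interval of length $\gamma$ in $[0,1]$ for each leaf are fixed arbitrarily. The values $\theta_{j,e}$ are then drawn independently and uniformly from their intervals.

This is a smoothed model in the sense of Spielman and Teng (2004). The perturbation preserves every independence encoded by the trees. It plays the role of faithfulness, which holds for almost all parameters (Meek, 1995).

For accuracy and failure probability $\varepsilon,\delta\in(0,1)$, we measure the size of the problem by
$$P=\frac{dN}{\alpha^{L}\rho\gamma\varepsilon\delta}.$$
Dependence on $\alpha^{-L}$ is unavoidable, since a leaf may have probability $\alpha^L$. The learner knows $L,m,s,\alpha,\rho,\gamma$. Time counts real arithmetic operations and random draws, and all $O(\cdot)$ constants in Section 3 and the appendix are absolute.

### 2.2 Related Work

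**Discovering fine-grained causal relationships.** Neural methods infer local graphs for each sample (Pitis et al., 2020; Hwang et al., 2023) or for each quantized cell (Hwang et al., 2024). Recent theory uses local structure for identifiability (Baumgartner et al., 2026) and extrapolation (Nam et al., 2026), without bounding the cost of discovering it. In factored MDPs, trees have been grown heuristically (Degris et al., 2006), or with guarantees that involve enumerating sets of variables (Strehl et al., 2007).

**Learning decision trees.** Trees with $K$ leaves can be learned in time $d^{O(\log K)}$ (Ehrenfeucht and Haussler, 1989). For functions of $L$ variables, the best known algorithms take time $d^{\Theta(L)}$ (Mossel et al., 2004; Valiant, 2015), and this is necessary for statistical query algorithms (Blum et al., 1994). Under uniform inputs, random trees are learnable (Jackson and Servedio, 2005). With uniform inputs and membership queries, arbitrary trees can be properly learned in time $d^{O(\log\log d)}$ (Blanc et al., 2021).

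The closest work is the smoothed analysis of Kalai and Teng (2008) and Kalai et al. (2009). They learn arbitrary trees under perturbed *product* distributions and ask about dependent inputs. Chandrasekaran and Klivans (2025) learn juntas under Markov random fields with perturbed external fields. These works perturb the inputs, whereas we perturb the mechanisms, so the results are incomparable. We know of no published algorithm with exponent $o(L)$ in our setting.

**Techniques.** Growing a list of monomials whose size is controlled by Parseval's identity goes back to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Kalai and Teng also use it. Adding noise to protect inference after adaptive selection comes from Dwork et al. (2015) and Tian and Taylor (2018). We use it here to protect the randomness of the *parameters*. Our recursion has the shape of Savitch's (1970).

## 3 Efficient Fine-Grained Causal Dynamics Learning

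We first show that a regression has few large coefficients of top degree (Sec. 3.1). We use this to prune candidates (Sec. 3.2), arrange the prunings recursively (Sec. 3.3), and state the guarantees (Sec. 3.4). All proofs are in Appendix A.

### 3.1 Preliminary

For each $i$, fix a basis $\phi_{i,0}=1,\phi_{i,1},\dots,\phi_{i,|\Sigma_i|-1}$ that is orthonormal under the uniform distribution on $\Sigma_i$. Put $\phi_b=\prod_i\phi_{i,b_i}$ and $\operatorname{supp}b=\{i:b_i\ne0\}$, and expand functions as $g=\sum_bg_b\phi_b$. For a family $\mathcal C$ of subsets of $[d]$, let
$$W(\mathcal C)=\operatorname{span}\{\phi_b:\operatorname{supp}b\subseteq U\text{ for some }U\in\mathcal C\}.$$
This space consists of the sums of functions that each depend on one set in $\mathcal C$. Write $\|g\|_p^2=\mathbb E_pg^2$ and $\kappa=(\rho\alpha^L)^{-1/2}$.

**Lemma 1.** *Suppose the sets in $\mathcal C$ have size at most $t\le L$, and let $g\in W(\mathcal C)$. Then:*

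1. $\sum_{|\operatorname{supp}b|=t}g_b^2\le\kappa^2\|g\|_p^2$.
2. $\|g\|_\infty^2\le\kappa^2\dim W(\mathcal C)\,\|g\|_p^2$, *and* $\dim W(\mathcal C)\le|\mathcal C|\alpha^{-L}$.
3. *For every box $c$ of depth at most $L$, some $b$ with $\operatorname{supp}b=\mathrm{sc}(c)$ satisfies $|(\mathbf 1_c)_b|\ge\alpha^L$.*

The first bound does not depend on the number of candidates or on how they are correlated.

### 3.2 Pruning with Noisy Regression

The search has a *sharing level* $k\le L$ and a *height* $H\le L$. It uses one batch of data for each *rank* $(h,i)$, where $1\le h\le H$ and $1\le i\le k$. Ranks are ordered lexicographically.

**Batches.** For rank $(h,i)$, draw $a_{h,i}$ uniformly from $[-1/N,1/N]^N$ and draw $n$ fresh transitions. Record the inputs $X^t$ and the responses
$$Z^t=\langle a_{h,i},Y^t\rangle+\sigma_h\sqrt n\,G^t,\qquad t=1,\dots,n,\tag{1}$$
where the $G^t$ are independent standard Gaussians. The factor $\sqrt n$ keeps the noise from averaging out.

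**Pruning.** Let $\mathcal C$ be a family of sets of equal size. The procedure $\mathrm{Prune}_{h,i}(\mathcal C)$ computes the least-squares fit $\hat g\in W(\mathcal C)$ to batch $(h,i)$. It gives each $U\in\mathcal C$ the score
$$\max\{|\hat g_b|:\operatorname{supp}b=U\}$$
and returns the $M$ sets of highest score, or all of them if there are fewer. Ties are broken by a fixed rule. If the fit is not unique, it returns the empty family.

**Parameters.** We set
$$\eta=\frac{\delta\alpha^L}{30LN},\qquad \Lambda=4\sqrt{\ln\frac{2(d/\alpha)^L}{\eta}},\qquad B=\frac{12\Lambda\kappa NL}{\alpha^{2L}\eta^3},\qquad \sigma_h=\gamma B^{-h},$$
$$M=d+\lceil\sigma_H^{-2}\rceil,\qquad D=M^2\alpha^{-L},\qquad n=\left\lceil\frac{L^2}{\sigma_H^4\eta^2}+\frac{4D^2\kappa^2}{\eta}\right\rceil .$$
Thus $B=P^{O(1)}$, and $M$ and $n$ are $P^{O(1+H)}$.

### 3.3 Recursive Search

The procedure $\mathrm{Extend}_h(U,\ell)$ proposes ways to add $\ell$ variables to the set $U$. It is defined for $1\le\ell\le(k+1)^h$ and $|U|+\ell\le L$.

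> **$\mathrm{Extend}_0(U,1)$.** Return $\{U\cup\{v\}:v\notin U\}$.
>
> **$\mathrm{Extend}_h(U,\ell)$, for $h\ge1$.**
> 1. By a fixed rule, write $\ell=\ell_0+\dots+\ell_r$ with $r\le k$ and $1\le\ell_i\le(k+1)^{h-1}$.
> 2. Set $\mathcal L_0=\mathrm{Extend}_{h-1}(U,\ell_0)$.
> 3. For $i=1,\dots,r$, set $\mathcal L_i=\mathrm{Prune}_{h,i}\Big(\bigcup_{U'\in\mathcal L_{i-1}}\mathrm{Extend}_{h-1}(U',\ell_i)\Big)$.
> 4. Return $\mathcal L_r$.

All calls to $\mathrm{Prune}_{h,i}$ use the *same* batch. This limits what the search can learn about $\theta$ in terms of the number of batches, however many regressions it runs.

To see why a true node $c$ survives, imagine shifting all leaf values below $c$ in the trees that share it. Prunings of smaller height have too much noise to notice a small shift. The shift can also be split among the sharing variables so that earlier prunings of the same height do not see it at all. The candidates therefore stay essentially fixed while the coefficient of $c$ moves, so this coefficient is rarely close to zero.

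**The full algorithm.** Let
$$H_1=\lceil\log_{m+1}L\rceil,\qquad H_2=\lceil\log_2\max(s,1)\rceil .$$

1. *Contexts.* Use $k=\min(m,L)$ and $H=H_1$. Let $\mathcal S_1$ consist of $\emptyset$ and the outputs of $\mathrm{Extend}_{H_1}(\emptyset,\ell)$ for $1\le\ell\le L$.
2. *Local parents.* Use $k=1$, $H=H_2$ and fresh batches. Let $\mathcal S$ consist of $\mathcal S_1$ and the outputs of $\mathrm{Extend}_{H_2}(U,\ell)$ for $U\in\mathcal S_1$ and $1\le\ell\le\min(s,L-|U|)$.
3. *Leaves.* Regress each $Y_j$ on $W(\mathcal S)$ using fresh data, and read off the regions on which the fit is nearly constant (Appendix A.3).

### 3.4 Theoretical Analysis and Discussions

The main step is that the search keeps every true path. Probabilities are over $\theta$, the data and the algorithm.

**Proposition 1 (True paths survive).** *Suppose Assumptions 1–3 hold. Let $c_t\supset c_{t+1}\supset\dots\supset c_{t+\ell}$ be fixed boxes, where $c_r$ has depth $r$, $t+\ell\le L$ and $1\le\ell\le(k+1)^H$. Suppose each of $c_{t+1},\dots,c_{t+\ell}$ is a node of at least $k$ trees. Then*
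$$\mathrm{sc}(c_{t+\ell})\in\mathrm{Extend}_H(\mathrm{sc}(c_t),\ell)$$
*with probability at least $1-5L\eta$.*

**Theorem 1 (Efficient exact recovery).** *Under Assumptions 1–3, the algorithm uses $P^{O(1+H_1+H_2)}$ transitions and time*
$$P^{O(1+H_1^2+H_2^2)}.$$
*With probability at least $1-\delta$, it outputs exactly the leaves of every tree $T_j$, together with each value $\theta_{j,e}$ to within $\varepsilon$. From this output, the true LCG of any given box can be computed in time $P^{O(1)}$.*

If $m\ge L^{\beta}$ for a constant $\beta>0$, then $H_1\le\lceil1/\beta\rceil$, so the time is polynomial for bounded $s$. Taking $m=1$ and $s=0$ gives time $P^{O(1+\log^2L)}$ for arbitrary trees.

Let $\tilde F_j(x)$ be the estimated value of the leaf of $T_j$ that contains $x$, clipped to $[0,1]$.

**Corollary 1 (Robustness).** *On the success event of Theorem 1, $|\tilde F_j(x)-F_j(x)|\le\varepsilon$ for all $j$ and $x$. The prediction $\tilde F_j(x)$ is unchanged by any modification of the variables outside the scope of that leaf. If the $Y_j$ are conditionally independent given $X$, then for every policy, initial state, horizon $T$ and reward in $[0,1]$, the values under the true and learned dynamics differ by at most $NT^2\varepsilon$.*

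For a decomposition equipped with its true LCGs, the score of Hwang et al. (2024, Lemma 1) is a constant minus $\lambda$ times the expected number of edges. We can match the true contexts in this score.

**Corollary 2 (Quantization).** *Suppose in addition that all variables are binary and that the contexts $c_1,\dots,c_K$ are the leaves of one tree shared by all $N$ variables. Within the bounds of Theorem 1, and with probability at least $1-2\delta$, one can compute a partition into at most $K$ boxes $\mathcal E_z$, with their true LCGs, such that*
$$\sum_zp(\mathcal E_z)\,|\mathcal G_{\mathcal E_z}|\le\sum_zp(c_z)\,|\mathcal G_{c_z}|+\varepsilon .$$

**Discussion on genericity.** Sharing alone does not remove the worst-case difficulty. Any function of $L$ variables can be copied to all $N$ outputs. Without Assumption 3, the problem therefore contains junta learning for every $m$, even under uniform inputs.

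We also do not assume that *every* regression coefficient is far from zero. Such strong faithfulness conditions often fail (Uhler et al., 2013). We prove that the particular coefficients needed by the search are far from zero with high probability.

## 4 Discussions and Future Works

**Policy-dependent data.** Assumption 3 fixes $p$ before the perturbation. This covers reset distributions and data generated by separately parameterized earlier time steps. It does not cover a long trajectory of the same time-homogeneous system, whose state distribution depends on $\theta$. That case remains open.

**Dense contexts.** The proof of Proposition 1 is unchanged if each $F_j$ contains an arbitrary additive term that is fixed before the perturbation, provided that $F_j$ takes values in $[0,1]$. The search therefore lists the scopes of the contexts even when some of them have dense mechanisms. Only the final recovery step needs sparse mechanisms.

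**Remaining gaps.** We do not know whether polynomial time is possible without sharing. Continuous variables and quantizers other than trees are not treated. We have not optimized the exponents, and we report no experiments.

## 5 Conclusion

For generic tree-structured dynamics, the search over contexts does not require exhaustive enumeration, even when the data are strongly correlated. It takes almost polynomial time in general, and polynomial time when contexts are shared and local parent sets are bounded. This gives a computational reason to let many variables share one quantization of the state-action space.

## Appendix A. Proofs for Method and Theoretical Analysis

### A.1 Proof of Lemma 1 and an Empirical Version

Let $\mu=\prod_i\mu_i$ be a product distribution with all marginal probabilities at least $\alpha$. By Assumption 2, it suffices to prove parts 1 and 2 with $\alpha^{-L}\|g\|_\mu^2$ in place of $\kappa^2\|g\|_p^2$, and then to average over the mixture.

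*Part 1.* Let $\pi_U$ be the orthogonal projection in $L^2(\mu)$ onto the span of the products $\prod_{i\in U}u_i(x_i)$ with $\mathbb E_{\mu_i}u_i=0$. These spaces are mutually orthogonal. The projection $\pi_U$ annihilates every function that does not depend on some variable in $U$. Since $g$ has no terms with support larger than $t$, for $|U|=t$ we get
$$\pi_Ug=\sum_{\operatorname{supp}b=U}g_b\prod_{i\in U}\big(\phi_{i,b_i}-\mathbb E_{\mu_i}\phi_{i,b_i}\big).$$
Its squared norm is the quadratic form of $\bigotimes_{i\in U}C_i$ in these coefficients, where $C_i$ is the covariance matrix of $(\phi_{i,r})_{r\ge1}$ under $\mu_i$. For every function $u$ on $\Sigma_i$,
$$\operatorname{Var}_{\mu_i}(u)=\min_y\sum_{x}\mu_i(x)(u(x)-y)^2\ge\alpha\operatorname{Var}_{\rm unif}(u).$$
Hence $C_i\succeq\alpha I$. Summing over $U$ gives $\|g\|_\mu^2\ge\alpha^t\sum_{|\operatorname{supp}b|=t}g_b^2$.

*Part 2.* Choose $\mu_i$-orthonormal bases $(\psi_{i,r})$ with $\psi_{i,0}=1$. Then $|\psi_{i,r}|\le\alpha^{-1/2}$. The products $\psi_b$ whose support lies in a member of $\mathcal C$ form a $\mu$-orthonormal basis of $W(\mathcal C)$, and each is bounded by $\alpha^{-L/2}$. Cauchy–Schwarz gives the inequality. The dimension bound follows from $|\Sigma_i|\le1/\alpha$.

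*Part 3.* For $i\in\mathrm{sc}(c)$, put $q=|\Sigma_i|$. The $q-1$ nonconstant coefficients of $\mathbf 1_{B_i}$ have sum of squares $\operatorname{Var}_{\rm unif}(\mathbf 1_{B_i})\ge(q-1)/q^2$. So one of them has absolute value at least $1/q\ge\alpha$. Take the product over $i\in\mathrm{sc}(c)$. ∎

Write $\|g\|_n^2=\frac1n\sum_tg(X^t)^2$ for the empirical norm.

**Lemma 2.** *Let $\mathcal C$ be a fixed family of sets of size at most $L$, with $\dim W(\mathcal C)\le D$. With probability at least $1-4D^2\kappa^2/n$, every $g\in W(\mathcal C)$ satisfies $\|g\|_n^2\ge\frac12\|g\|_p^2$.*

*Proof.* Let $(u_r)$ be a $p$-orthonormal basis of $W(\mathcal C)$, and let $\Gamma$ be its empirical Gram matrix. Lemma 1(2) gives $\sum_ru_r(x)^2\le\kappa^2D$ for all $x$. Therefore
$$\mathbb E\|\Gamma-I\|_F^2\le\frac1n\,\mathbb E\Big(\sum_ru_r^2\Big)^2\le\frac{\kappa^2D^2}{n}.$$
Apply Markov's inequality. ∎

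### A.2 Proof of Proposition 1

If $H=0$, the claim is immediate. Assume $H\ge1$.

**Step 1: passing to Gaussian responses.** In the *ideal experiment*, replace (1) by
$$Z^t=\langle a_{h,i},F(X^t)\rangle+\sigma_h\sqrt n\,G^t .$$
Condition on $\theta$, the vectors $a_{h,i}$ and all inputs. Each actual response differs from the ideal one by an independent variable $\xi$ with $\mathbb E\xi=0$ and $|\xi|\le1$. Let $\xi'$ be an independent copy of $\xi$, and put $\omega=\sigma_h\sqrt n\ge1$. The standard formula for Gaussian mixtures gives
$$\chi^2\big(\xi+\omega G\,\|\,\omega G\big)=\mathbb Ee^{\xi\xi'/\omega^2}-1\le\omega^{-4},$$
where we used $e^y\le1+y+y^2$ for $|y|\le1$.

There are $Hkn\le L^2n$ responses. The total Kullback–Leibler divergence is therefore at most $L^2/(\sigma_H^4n)\le\eta^2$. By Pinsker's inequality, the two experiments are within $\eta$ in total variation.

We work in the ideal experiment from now on. It is defined for every real vector $\theta$, because $F$ is linear in $\theta$.

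**Step 2: reduction to one pruning.** Given the batches, $\mathrm{Extend}_h(U,\ell')$ is a deterministic function of $(U,\ell')$. Follow the recursion along the given path, keeping only the sub-calls that start from the scope of the appropriate box $c_r$. This specifies a fixed collection of calls. By induction, these calls contain exactly $\ell-1$ prunings of their own.

Each of these prunings has a *target*, namely the box $c$ on the path whose depth equals the size of its candidate sets. We say that it *fails* if $\mathrm{sc}(c)$ is a candidate but is not returned. If none fails, induction over the recursion shows that $\mathrm{sc}(c_{t+\ell})$ is returned.

We will show that each pruning fails with probability at most $5\eta$. The proposition then follows, since $5(\ell-1)\eta+\eta\le5L\eta$.

Fix one such pruning, with rank $(h,i)$, target $c$ and candidate family $\mathcal C$. The starting set of its call is fixed. Hence $\mathcal C$ is determined by the batches of rank lower than $(h,i)$. Every list has at most $M$ members, so $|\mathcal C|\le M^2$ and $\dim W(\mathcal C)\le D$. Put
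$$\tau=\Lambda\kappa\sigma_h .$$

**Step 3: few candidates score above $\tau$.** Condition on $\theta$ and the lower-rank batches. By Lemma 2, except with probability $\eta$, the current inputs satisfy $\|g\|_n^2\ge\frac12\|g\|_p^2$ on $W(\mathcal C)$. The least-squares fit is then unique, and Lemma 1(1) gives
$$\sum_{\operatorname{supp}b\in\mathcal C}g_b^2\le2\kappa^2\|g\|_n^2\qquad\text{for all }g\in W(\mathcal C).\tag{2}$$

Write $\hat g=g^{\rm sig}+g^{\rm noise}$ for the fits to the two terms of the response. Since $|\langle a_{h,i},F\rangle|\le1$, we have $\|g^{\rm sig}\|_n\le1$.

In an empirically orthonormal basis, the coordinates of $g^{\rm noise}$ are independent $\mathcal N(0,\sigma_h^2)$. By (2), each $g_b^{\rm noise}$ with $\operatorname{supp}b\in\mathcal C$ is a centered Gaussian of variance at most $2\kappa^2\sigma_h^2$. There are at most $(d/\alpha)^L$ such indices. So all these coefficients have absolute value at most $\tau/2$, except with probability
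$$2(d/\alpha)^Le^{-\Lambda^2/16}=\eta .$$

On these two events, every set scoring above $\tau$ has a coefficient with $|g_b^{\rm sig}|>\tau/2$. By (2), the number of such sets is at most
$$8\kappa^2/\tau^2\le\sigma_h^{-2}\le M .$$
All of them are therefore returned.

**Step 4: the target rarely scores below $\tau$.** By Lemma 1(3), choose $b^*$ with $\operatorname{supp}b^*=\mathrm{sc}(c)$ such that $\zeta=(\mathbf 1_c)_{b^*}$ satisfies $|\zeta|\ge\alpha^L$. Define the event
$$A=\{\mathrm{sc}(c)\in\mathcal C,\ \text{the fit is unique, and }|\hat g_{b^*}|\le\tau\}.$$
Together with Step 3, the bound $\Pr(A)\le3\eta$ will complete the proof.

*The shift.* Since $i\le k$, we can fix a set $J$ of $i$ trees that have $c$ as a node. Choose $v\in\mathbb R^N$, supported on $J$, such that
$$\|v\|_\infty=1,\qquad\langle a_{h,i'},v\rangle=0\quad\text{for all }i'<i .$$
These are $i-1$ linear constraints in $i$ dimensions. So $v$ exists, and it can be chosen as a measurable function of $a_{h,1},\dots,a_{h,i-1}$.

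Put $w=\langle a_{h,i},v\rangle$. The vector $a_{h,i}$ is independent of $v$, and some coordinate of $v$ is $\pm1$. Hence
$$\Pr(|w|<\eta/N)\le\eta .\tag{3}$$

Condition on all the vectors $a_{h',i'}$ and on all inputs, and assume $|w|\ge\eta/N$. By Assumption 3, this conditioning does not change the law of $\theta$.

Define $\Delta_{j,e}=v_j$ if $j\in J$ and $e\subseteq c$, and $\Delta_{j,e}=0$ otherwise. Replacing $\theta$ by $\theta+u\Delta$ replaces $F$ by $F+u\,v\,\mathbf 1_c$. This shift has three effects.

*(a) It barely changes the law of $\theta$.* We have $\|\Delta\|_1\le L\alpha^{-L}$, and the coordinates of $\theta$ are independent and uniform on intervals of length $\gamma$. Therefore
$$\mathrm{TV}(\theta,\theta+u\Delta)\le|u|L\alpha^{-L}/\gamma .\tag{4}$$

*(b) It barely changes the earlier responses.* Let $Q_\theta$ be the Gaussian law of the responses $Z_<$ of all lower ranks. The means in the batches $(h,i')$ with $i'<i$ do not change, by the choice of $v$.

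In a batch of smaller height, the mean vector moves by at most $|u|\sqrt n$ in Euclidean norm. Each coordinate of such a batch has standard deviation at least $\sigma_{h-1}\sqrt n$. There are at most $L^2$ such batches, so
$$\mathrm{TV}(Q_\theta,Q_{\theta+u\Delta})\le|u|L/\sigma_{h-1}.\tag{5}$$
For $h=1$ the left side is zero.

*(c) It moves the target coefficient.* Fix $Z_<$ and the current noise vector $G$. This fixes $\mathcal C$. If $\mathrm{sc}(c)\in\mathcal C$, then $\mathbf 1_c\in W(\mathcal C)$. If the fit is also unique, the shift adds exactly $uw\mathbf 1_c$ to $\hat g$. It therefore adds $uw\zeta$ to $\hat g_{b^*}$.

*Combining the three effects.* Write $A(\theta,Z_<,G)$ for the event $A$ when the current responses are formed from $\theta$ and $G$. Set
$$u_0=\frac{3\tau N}{\eta\alpha^L},\qquad R=\lceil1/\eta\rceil .$$
Then $|u_0w\zeta|\ge3\tau$. By (c), for any fixed $\theta$, $Z_<$ and $G$, at most one of the events
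$$A(\theta+ru_0\Delta,\,Z_<,\,G),\qquad r=0,\dots,R-1,$$
occurs.

Let $\Phi(\theta)$ be the probability of $A(\theta,Z_<,G)$ when $Z_<\sim Q_\theta$. Integrate the preceding statement with $Z_<\sim Q_\theta$, and use (5) to change this law to $Q_{\theta+ru_0\Delta}$ in the $r$-th term. This gives
$$\sum_{r=0}^{R-1}\Phi(\theta+ru_0\Delta)\le1+\frac{R^2u_0L}{\sigma_{h-1}} .$$
Now average over $\theta$, apply (4) to each term, and divide by $R$. Since $\sigma_{h-1}\le\gamma$ and $R\le2/\eta$,
$$\mathbb E\,\Phi(\theta)\le\frac1R+Ru_0\Big(\frac L{\sigma_{h-1}}+\frac{L\alpha^{-L}}\gamma\Big)\le\eta+\frac{12\Lambda\kappa NL}{\alpha^{2L}\eta^2}\cdot\frac{\sigma_h}{\sigma_{h-1}}=2\eta .$$
Together with (3), this yields $\Pr(A)\le3\eta$. ∎

### A.3 Proof of Theorem 1

**Cost of the search.** A call of height $h$ makes at most $1+kM$ calls of height $h-1$. It also solves at most $k$ least-squares problems, each of size $P^{O(1+H)}$. A call of height $H$ therefore takes time
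$$(1+kM)^HP^{O(1+H)}=P^{O(1+H^2)},$$
and it uses $Hkn=P^{O(1+H)}$ transitions.

It follows that $|\mathcal S_1|=P^{O(1+H_1)}$ and $|\mathcal S|=P^{O(1+H_1+H_2)}$, and that the first two stages meet the stated bounds. These bounds hold for every outcome of the randomness.

**All leaf scopes are found.** Fix a leaf $e$ with context $c$. Along the path to $e$, the scope grows by at most one variable at a time. We can therefore select one node of each depth from the root to $c$, and likewise from $c$ to $e$.

Apply Proposition 1 to the first part with $k=\min(m,L)$, and to the second part with $k=1$. A part along which the scope does not grow needs no search. We obtain $\mathrm{sc}(e)\in\mathcal S$, except with probability $10L\eta$.

There are at most $N\alpha^{-L}$ leaves. So, except with probability $\delta/3$, the family $\mathcal S$ contains all leaf scopes. In that case every $F_j$ belongs to $W(\mathcal S)$.

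**Leaf values are separated.** Let $\nu=\delta\gamma\alpha^{2L}/(3N)$. Two given leaf values are within $\nu$ of each other with probability at most $2\nu/\gamma$. There are at most $N\alpha^{-2L}/2$ pairs of leaves that belong to the same tree. Except with probability $\delta/3$, the values in each such pair differ by more than $\nu$.

**Uniform estimation.** Put
$$\varepsilon'=\min(\varepsilon,\nu\alpha^L/8),\qquad D'=|\mathcal S|\alpha^{-L},\qquad n'=\left\lceil\frac{24ND'^2\kappa^2}{\delta\varepsilon'^2}\right\rceil .$$
Let $\hat F_j$ be a least-squares fit of $Y_j$ over $W(\mathcal S)$, using $n'$ fresh transitions. The conclusion of Lemma 2 fails with probability at most $\delta/6$. When it holds, Lemma 1(2) gives
$$\|\hat F_j-F_j\|_\infty^2\le2\kappa^2D'\,\|\hat F_j-F_j\|_{n'}^2 .$$

Given the inputs, the fitted error vector is the projection of independent centered errors, of variance at most one, onto a space of dimension at most $D'$. Hence $\mathbb E\|\hat F_j-F_j\|_{n'}^2\le D'/n'$. Apply Markov's inequality to the sum over $j$. Except with a further probability $\delta/6$,
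$$\max_j\|\hat F_j-F_j\|_\infty\le\varepsilon' .$$
The failure probabilities so far add up to at most $\delta$, and the rest of the argument is deterministic.

**Reading off the leaves.** Enumerate the cells $\{x:x_U=y\}$ with $U\in\mathcal S$. There are at most $D'$ of them. On each cell, compute the mean and standard deviation of $\hat F_j$ under the uniform distribution. This can be done by substituting $y$ into the orthonormal expansion of $\hat F_j$.

If a cell lies within one leaf of $T_j$, the standard deviation is at most $\varepsilon'$. Otherwise the cell meets two leaves, and each of them occupies at least a fraction $\alpha^L$ of it. For independent uniform points $x,x'$ of the cell,
$$\operatorname{Var}F_j=\tfrac12\,\mathbb E\big(F_j(x)-F_j(x')\big)^2\ge\alpha^{2L}\nu^2 .$$
The standard deviation of $\hat F_j$ is then at least $\alpha^L\nu-\varepsilon'\ge7\varepsilon'$. Keeping the cells with standard deviation at most $2\varepsilon'$ thus keeps exactly those contained in a single leaf.

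The means of two retained cells differ by at most $2\varepsilon'$ if they lie in the same leaf, and by more than $\nu-2\varepsilon'>2\varepsilon'$ otherwise. This groups the retained cells by leaf.

Each leaf $e$ is the union of its cells with $U=\mathrm{sc}(e)$. So the union of each group is exactly one leaf, and the sides of that leaf are the unions of the corresponding sides of its cells. The mean on any cell of the group estimates $\theta_{j,e}$ to within $\varepsilon$. This stage takes time polynomial in $P$ and $D'$.

**Local causal graphs.** Let $c$ be any box. Distinct leaves of $T_j$ have distinct values. Hence $i\in Pa(j;c)$ if and only if there are distinct leaves $e,e'$ of $T_j$ such that $e\cap c$ and $e'\cap c$ are nonempty and their sides intersect in every coordinate other than $i$. Checking all pairs of leaves takes time $P^{O(1)}$. ∎

### A.4 Proofs of the Corollaries

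*Corollary 1.* The first two claims hold because the recovered leaves are exact and their values are accurate. Under conditional independence, the true and learned next-state laws are within $N\varepsilon$ in total variation at every $x$. Couple the two trajectories until they first differ. They differ within $T$ steps with probability at most $TN\varepsilon$, and the total rewards lie in $[0,T]$. ∎

*Corollary 2.* Let $\mathcal B$ be the family of boxes whose scope is contained in a member of $\mathcal S$. Then $|\mathcal B|\le3^L|\mathcal S|$. On the success event of Theorem 1, $\mathcal B$ contains every node of the context tree, and we can compute $\mathcal G_c$ for each $c\in\mathcal B$.

Note that $K\le2^L$ and $|\mathcal G_c|\le dN$. Using fresh samples and Hoeffding's inequality, estimate all the probabilities $p(c)$, $c\in\mathcal B$, to within $\varepsilon/(2KdN)$, with failure probability at most $\delta$. For every partition into at most $K$ boxes from $\mathcal B$, the estimated expected number of edges is then accurate to within $\varepsilon/2$.

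Minimize this estimate over trees with nodes in $\mathcal B$ and at most $K$ leaves, by dynamic programming over pairs consisting of a box and a leaf budget. At each box, either stop at cost $\hat p(c)|\mathcal G_c|$, or split on one variable and divide the budget between the two children. This takes time polynomial in $|\mathcal B|$, $K$ and $P$. The true context tree is feasible, so the minimizer satisfies the stated inequality. ∎
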